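# An exact criterion for the action-gradient of a smooth closed loop with a non-degenerate reward

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic actor–critic methods rely on the gradient of the action value in the action. This gradient is known to be absent at almost every state in the basin of a uniformly hyperbolic attractor, under a dominated splitting, a uniform lower bound on the stretch, and conditions on the reward and the actuation. We give a necessary and sufficient condition that uses no hyperbolicity and no invariant measure. Let the dynamics, the actor and the reward be $C^\infty$ with bounded derivatives, and let the reward be bounded and non-degenerate in a sense we define. At every state and action with a bounded trajectory, the action-gradient exists if and only if the back-propagated series converges and the discount at the time two copies of the simulator part is of smaller order than the displacement that parts them. The parting time also determines, up to a constant, which pointwise moduli of smoothness the action value has. For any such dynamics and any finite-dimensional family of such actors, a residual and prevalent set of rewards is non-degenerate for all actors and all discounts at once. A separate theorem keeps the finite smoothness of the earlier result and contains it. Under analogous conditions on the reward and the actuation, it applies to trajectories exponentially asymptotic to typical points of any ergodic measure with a simple positive top Lyapunov exponent, and it gives the sharp threshold.

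## 1 Introduction

DDPG [3] and TD3 [4] move an actor $\mu_\theta$ along an estimate of $\nabla_aQ(s,a)$, where $Q(s,a)$ is the return from playing $a$ in $s$ and following the actor afterwards. The deterministic policy gradient theorem [2] supports this update when the gradient exists. The paper [1] shows that it often does not. Its Theorem 3 concerns a uniformly hyperbolic attractor whose fastest direction is a dominating line, stretched by at least $\Lambda_{\min}>1/\gamma$ at every point. Under conditions on the reward and the actuation, $Q$ then has Hölder exponent $\log(1/\gamma)/\lambda_1<1$ at almost every state of the basin, where $\lambda_1$ is the top Lyapunov exponent.

That theorem is a sufficient condition, and training gives no reason to expect its hypotheses. A trained loop may fold the state space, have neutral directions, or have no well-defined statistics. We ask what decides the existence of the gradient at one given state of such a loop.

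The answer can be read from the experiment with two copies of the simulator proposed in [1]. Displace the first action by at most $\rho$, and let $t^*(\rho)$ be the first step at which the copies can be a fixed distance apart. Until about that step the rewards depend smoothly on the displacement, and later rewards carry a weight of order $\gamma^{t^*(\rho)}$. This bounds the roughness of $Q$ from above. The difficulty is the converse, because rewards at different steps could cancel. We identify the obstruction, show that typical rewards avoid it, and obtain an equivalence.

Upper bounds on the roughness are known in reinforcement learning [5, 6, 7], with examples that attain them. Lower bounds belong to the theory of Weierstrass-type functions, which goes back to [8]. Dichotomies between regularity and roughness hold over toral automorphisms [9], expanding interval maps [10, 11], uniformly hyperbolic systems [12, 13] and expanding circle maps [14, 15], with the critical case treated in [14]. Apart from [1], the closest results are the two-sided oscillation bound of Bedford and Otani [11, Lemma 10] and Fan's description of the points of differentiability of certain series through the convergence of the differentiated series [16]. These results use uniform expansion or hyperbolicity. Relations with Lyapunov exponents in non-uniform settings appear in [17, 18], on the side of regularity.

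The proofs borrow several ideas. Rescaling to suppress a high derivative is Yomdin's [19]. Our record times are a form of the times of Pliss [20] and the geometric times of Burguet [21]. Passing to a non-constant limit defined on the whole line follows Zalcman [22]. Two-sided sums like ours appear in [9, 23], and the covering argument for typical rewards follows [24]. Isolated exceptional parameters, obtained by analyticity, appear in [15].

Our main result is the criterion of Theorem 2. It holds at every state and action with a bounded trajectory, for $C^\infty$ systems with a non-degenerate reward, and it rests on a two-sided estimate of the modulus of smoothness (Section 3). For a typical reward the criterion holds for all actors of a finite-dimensional family simultaneously, which matters because the trained actor depends on the reward (Section 4). Section 5 returns to the finite smoothness of [1], removes uniform hyperbolicity and domination from its theorem, and replaces $\gamma\Lambda_{\min}>1$ by $\gamma e^{\lambda_1}>1$. As in [1], the theory excludes ReLU actors and hard contacts.

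## 2 Setting

States lie in $\mathbb R^d$, actions in $\mathbb R^{d_A}$ and parameters in $\mathbb R^{d_\theta}$. The dynamics is $s'=F(s,a)$, the reward is $r(s,a)$ and the discount is $\gamma\in(0,1)$.

**Assumption 1.** *The reward is bounded. The maps $F$, $r$ and $(\theta,s)\mapsto\mu_\theta(s)$ are of class $C^k$, and each of their derivatives of order between $1$ and $k$ is bounded, for $\theta$ in bounded sets.*

For a fixed actor put $f(s)=F(s,\mu_\theta(s))$ and $\bar r(s)=r(s,\mu_\theta(s))$. Then
$$V=\sum_{t\ge0}\gamma^t\,\bar r\circ f^t,\qquad Q(s,a)=r(s,a)+\gamma V(F(s,a)).$$

Fix $(s,a)$ and a non-zero linear subspace $H$ of displacements of the action. The whole space corresponds to the gradient, and a line to a directional derivative. For $h\in H$ write
$$g_1(h)=F(s,a+h),\quad g_{t+1}=f\circ g_t,\qquad r_0(h)=r(s,a+h),\quad r_t=\bar r\circ g_t,$$
so that
$$q(h):=Q(s,a+h)=\sum_{t\ge0}\gamma^tr_t(h).$$
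The trajectory is $s_t=g_t(0)$. Its sensitivity is $\delta_t=Dg_t(0)$, with growth rate $\lambda=\limsup_t\frac1t\log\|\delta_t\|$. The action $a$ is arbitrary, and may be the actor's own.

## 3 What decides the action-gradient

### 3.1 The parting time

Fix a tolerance $\epsilon>0$. Let $\rho_t$ be the largest $\rho\in(0,1]$ such that $|g_u(h)-s_u|\le\epsilon$ for all $1\le u\le t$ and $|h|\le\rho$. The *parting time* and the *parting rate* are
$$t^*(\rho)=\min\{t:\rho_t<\rho\},\qquad \chi=\lim_{\epsilon\to0}\ \limsup_{t\to\infty}\frac1t\log\frac1{\rho_t}.$$
If the copies never part, $t^*=\infty$ and $\gamma^{t^*}=0$.

We measure the roughness of $q$ by its distance from polynomials,
$$E_m(\rho)=\inf_{\deg P<m}\ \max_{|h|\le\rho}|q(h)-P(h)|.$$
The pointwise Hölder exponent $\alpha$ is the supremum of the $\beta\ge0$ such that $q(h)-P(h)=O(|h|^\beta)$ for some polynomial $P$.

A *gauge of order $b$* is a non-decreasing $\omega:(0,\infty)\to(0,\infty)$ with $\omega(\rho)/\rho^b$ non-increasing. Gauges are continuous.

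### 3.2 Leaves on which the reward cancels

Some condition on the reward is unavoidable. If $\bar r=\psi-\gamma\,\psi\circ f$ with $\psi$ smooth and bounded, then $V=\psi$ however fast the copies part. We exclude this cancellation along the curves that the loop stretches.

**Definition 1.** A *leaf of rate $\kappa>0$* is a sequence $\Gamma=(\Gamma_t)_{t\in\mathbb Z}$ of $C^\infty$ curves $\mathbb R\to\mathbb R^d$ with $\Gamma_{t+1}=f\circ\Gamma_t$ and $\Gamma_0(1)\neq\Gamma_0(0)$, for which there are constants $A_0,A_1,\dots$ such that
$$|\Gamma_{-j}(0)|\le A_0,\qquad|\Gamma_{-j}^{(i)}(u)|\le A_ie^{-i\kappa j}\qquad(i\ge1,\ j\ge0,\ |u|\le e^{\kappa j}).\tag{1}$$

Write $\Delta_v^m\phi(u)=\sum_{i=0}^m(-1)^{m-i}\binom mi\phi(u+iv)$, and consider
$$S_{\Gamma,m}(\gamma;u,v)=\sum_{t\in\mathbb Z}\gamma^t\,\Delta_v^m(\bar r\circ\Gamma_t)(u).\tag{2}$$
By (1) and the chain rule, $\Delta_v^m(\bar r\circ\Gamma_{-j})(u)=O(e^{-m\kappa j})$. The series therefore converges for $e^{-m\kappa}<|\gamma|<1$.

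**Definition 2.** A leaf of rate $\kappa$ is *silent at $\gamma$* if, for some $m$ with $e^{-m\kappa}<\gamma$, the sum (2) vanishes for all $u,v$. The reward is *non-degenerate at $\gamma$* if no leaf is silent at $\gamma$.

### 3.3 The criterion

**Theorem 1 (Modulus of smoothness).** *Let Assumption 1 hold with $k=\infty$, and let the reward be non-degenerate at $\gamma$. Fix an integer $m\ge1$ and $0<b<m$. For every sufficiently small $\epsilon$ and every $A_0$ there is $C$ such that, for all $s,a,H$ with $\sup_t|s_t|\le A_0$ and every gauge $\omega$ of order $b$,*
$$\frac1C\,\limsup_{\rho\to0}\frac{\gamma^{t^*(\rho)}}{\omega(\rho)}\ \le\ \limsup_{\rho\to0}\frac{E_m(\rho)}{\omega(\rho)}\ \le\ C\,\limsup_{\rho\to0}\frac{\gamma^{t^*(\rho)}}{\omega(\rho)}.\tag{3}$$
*The upper bound does not need non-degeneracy* (proof in Appendix A.2).

Power gauges give the exponent.

**Corollary 1.** *Under the hypotheses of Theorem 1, at every $(s,a)$ with a bounded trajectory,*
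$$\alpha=\frac{\log(1/\gamma)}{\chi},\tag{4}$$
*read as $\infty$ when $\chi=0$.*

An exponent cannot decide differentiability when it equals one. Since (3) loses only a constant, it decides that case too.

**Theorem 2 (Existence of the action-gradient).** *Let Assumption 1 hold with $k=\infty$, let the reward be non-degenerate at $\gamma$, and let $\epsilon$ be sufficiently small, depending on $f$ and $\gamma$.*

*(a) At every $(s,a)$ with a bounded trajectory, $q$ is differentiable at $0$ if and only if both of the following hold:*

- *(i) $\gamma^{t^*(\rho)}=o(\rho)$ as $\rho\to0$;*
- *(ii) the series $\sum_{t\ge0}\gamma^t\nabla r_t(0)$ converges.*

*The gradient is then the sum of that series.*

*(b) At every $(s,a)$, condition (i) implies $\gamma^t\|\delta_t\|\to0$. For each $s$ and almost every $a$ on any translate of $H$, the converse holds as well, and $\chi=\max(\lambda,0)$* (proof in Appendix A.3).

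In particular, there is no gradient on any bounded trajectory along which $\gamma^t\|\delta_t\|$ fails to tend to zero. Whenever the gradient does exist, back-propagation through time computes it.

Neither condition implies the other. In both examples below, $\mu_\theta=0$, $a=0$, and the formula for $F$ is used near the origin.

- Take $F(x,a)=\Lambda x+a^2$ and $s=0$, with $\gamma\sqrt\Lambda\ge1$. Every $\delta_t$ vanishes, so (ii) holds. But $\rho_t\asymp\Lambda^{-t/2}$, so (i) fails. The words "almost every" in (b) therefore cannot be dropped.
- Take $F((x,y),a)=\big((1-y)x/\gamma+a,\ y/(1+y)\big)$ and $s=(0,y_0)$ with $y_0>0$ small. Then $\gamma^t\|\delta_t\|\asymp\gamma^t/\rho_t\asymp1/t$, so (i) holds. But (ii) fails when $\partial_x\bar r(0,0)\ne0$.

## 4 Which rewards are covered

### 4.1 All actors and all discounts at once

A statement that holds for a typical reward once the actor is fixed says nothing about an actor trained on that reward. We need the quantifiers in the other order.

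Let $\mathcal R$ be the Fréchet space of smooth rewards that are bounded together with each of their derivatives. A closed subset of $\mathcal R$ is shy if some finite-dimensional subspace has all its translates meeting the subset in Lebesgue-null sets. Countable unions of shy sets are shy, and their complements are called prevalent [25].

**Theorem 3 (Typical rewards).** *Let $F$ and the family $\mu_\theta$ satisfy Assumption 1 with $k=\infty$. There is a prevalent dense $G_\delta$ subset of $\mathcal R$ whose elements are non-degenerate for every $\theta$ and every $\gamma\in(0,1)$* (proof in Appendix B.1).

For these rewards, Theorem 2(a) has no exceptional actor or discount, and no exceptional state or action among those with bounded trajectories.

### 4.2 A given reward

Theorem 3 does not certify any particular reward. A checkable condition gives (4), at the cost of some discounts.

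Call $\bar r$ *observable* if there is no non-constant smooth curve along which all the functions $\bar r\circ f^t$, $t\ge0$, are constant. For example, a reward strictly monotone in $x$ and independent of $y$ is observable for every loop $f(x,y)=(\phi(x)+y,\psi(x,y))$. This class includes the Hénon maps, modified outside a bounded set to have bounded derivatives.

**Theorem 4 (Observable rewards).** *Let Assumption 1 hold with $k=\infty$, and let $\bar r$ be observable. At each $(s,a)$ with a bounded trajectory, (4) holds for all but finitely many $\gamma$ in each compact subinterval of $(0,1)$. For fixed $H$ and any Borel probability measure on such pairs, (4) holds almost surely for all but countably many $\gamma$* (proof in Appendix B.2).

Exceptions do occur. For $F(x,a)=2(x+a)$, $\mu_\theta=0$ and the observable reward $\cos x-\gamma_0\cos2x$, the value is smooth at $\gamma=\gamma_0$, although $\chi=\log2$ at the origin.

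## 5 On an attractor the threshold is the Lyapunov exponent

The results above require more derivatives than [1] does, and a different condition on the reward. With an invariant measure available, neither change is needed.

**Assumption 2.** *There is a bounded open set $U$ with $\overline{f(U)}\subset U$ on which $f$ is $C^2$, one-to-one and has invertible Jacobian. The set $\Omega=\bigcap_tf^t(U)$ carries an ergodic invariant probability measure $\nu$ whose largest Lyapunov exponent $\lambda_1$ is positive and simple.*

The other exponents may vanish, and $\nu$ need not be an SRB measure. Let $M_t(z)$ be the stretch of $Df^t(z)$ along the top Oseledets line. Through $\nu$-almost every point passes a strong unstable curve tangent to that line [26], recalled in Appendix C.1. Our condition on the reward is the following.

**(ND$_\nu$)** There is a Borel set of positive $\nu$-measure of points $p$ such that $V$ is not $C^1$ on any neighbourhood of $p$ in its strong unstable curve.

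**Theorem 5 (Sharp threshold).** *Let Assumption 1 hold with $k\ge1$, let Assumption 2 hold, and put $\alpha_1=\log(1/\gamma)/\lambda_1$. There is an invariant Borel set $Z$ with $\nu(Z)=1$ with the following property. Let $H$ be a line, and suppose that for some $z\in Z$ the distance $|s_{t+1}-f^tz|$ decays exponentially and*
$$\liminf_{t\to\infty}\|\delta_{t+1}\|/M_t(z)>0.\tag{5}$$

*(a) If $\gamma e^{\lambda_1}>1$ and (ND$_\nu$) holds, then as $h\to0$ the ratio $|q(h)-q(0)|/|h|^\beta$ tends to zero for $\beta<\alpha_1$ and is unbounded for $\beta>\alpha_1$.*

*(b) If $\gamma e^{\lambda_1}=1$, (ND$_\nu$) holds and $k\ge2$, then $q$ has no derivative at $0$.*

*(c) If $\gamma e^{\lambda_1}<1$, then $q$ has a derivative at $0$* (proof in Appendix C.1).

Condition (5) is the actuation condition (A) of [1]. When $\nu$ is an SRB measure with no zero exponent, the states exponentially asymptotic to points of $Z$ fill a set of positive volume [27].

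**Corollary 2.** *The hypotheses of [1, Theorem 3] imply (ND$_\nu$), and that theorem is a special case of Theorem 5(a). If its conditions (E), (ND) and $\gamma\Lambda_{\min}>1$ are replaced by (ND$_\nu$), then (a)–(c) hold at the actor's action at almost every state of the basin* (proof in Appendix C.2).

## 6 Conclusion

For a smooth loop with a non-degenerate reward, the existence of the action-gradient is a property of a single bounded trajectory and its neighbours. The discount must outrun their parting, and the back-propagated series must converge. One typical reward satisfies the hypothesis for every actor that training can select from a finite-dimensional family. We do not know the least smoothness under which the criterion survives, nor its analogue for piecewise smooth loops.

## A Proofs of Section 3

Constants denoted $C$ may change from line to line.

### A.1 Scales and records

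Fix $\kappa>0$ and force the radii to shrink at least at that rate:
$$\ell_1=\rho_1,\qquad\ell_{t+1}=\min(\rho_{t+1},e^{-\kappa}\ell_t).$$
Equivalently, $\ell_t=\min_{u\le t}\rho_ue^{-\kappa(t-u)}$. In particular $\ell_T\le e^{-\kappa(T-t)}\ell_t$ for $t\le T$.

Call $T\ge2$ a *record* if $\ell_T=\rho_T$. At any other $t\ge2$ we have $\ell_t=e^{-\kappa}\ell_{t-1}$. At a record $\rho_T<\rho_{T-1}\le1$, so the maximality of $\rho_T$ gives
$$\max_{|h|\le\ell_T}|g_T(h)-s_T|=\epsilon.\tag{6}$$

**Lemma 1 (Derivatives at scale $\ell_t$).** *There are $\epsilon_0(\kappa)>0$ and constants $A_1,A_2,\dots$, independent of $s,a,H$, such that for $\epsilon\le\epsilon_0(\kappa)$, each $i\ge1$ and all sufficiently large $t$,*
$$\|D^ig_t(h)\|\le A_i\,\ell_t^{-i}\qquad(|h|\le\ell_t).\tag{7}$$

*Proof.* Let $L=\sup\|Df\|$, and choose $n\ge2$ with $(L+1)e^{-n\kappa}\le\frac12$. Put $G_t(u)=g_t(\ell_tu)$ on the unit ball and $N_t=\sup\|D^nG_t\|$. Since $|G_t-s_t|\le\epsilon$, the interpolation inequality on the ball [28] gives
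$$\sup\|D^iG_t\|\le C\epsilon^{1-i/n}(\epsilon+N_t)^{i/n}\qquad(1\le i\le n).\tag{8}$$

The derivative $D^n(f\circ G_t)$ is the sum of $Df\cdot D^nG_t$ and terms $D^jf[D^{i_1}G_t,\dots,D^{i_j}G_t]$ with $j\ge2$ and $i_1+\dots+i_j=n$. By (8), each of the latter has norm at most $C\epsilon^{j-1}(\epsilon+N_t)$. For $\epsilon$ small they add up to at most $\epsilon+N_t$.

Since $G_{t+1}(u)=f\circ G_t(u\,\ell_{t+1}/\ell_t)$, it follows that
$$N_{t+1}\le e^{-n\kappa}\big((L+1)N_t+\epsilon\big)\le\tfrac12(N_t+\epsilon).$$
Thus $\limsup N_t\le\epsilon$, and (8) gives (7) for $i\le n$.

For $i>n$ we use induction on $i$. The chain rule gives $\sup\|D^iG_{t+1}\|\le\frac12\sup\|D^iG_t\|+C_i$ for large $t$, where $C_i$ depends only on $f$ and $A_1,\dots,A_{i-1}$. So $A_i=2C_i+1$ works. ∎

From now on $\epsilon\le\epsilon_0(\kappa)$. By the chain rule, $r_t$ satisfies (7) with other constants. Both bounds hold for all $t\ge1$ if the constants may depend on $(s,a)$.

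**Lemma 2 (The rate).** *We have $\limsup_t\frac1t\log(1/\ell_t)=\max(\chi,\kappa)$. If $\chi>\kappa$, this value is attained along a sequence of records.*

*Proof.* Let $\chi_\epsilon\le\chi$ be the upper limit in the definition of $\chi$, at tolerance $\epsilon$. The formula $\ell_t=\min_u\rho_ue^{-\kappa(t-u)}$ shows that the left side equals $\max(\chi_\epsilon,\kappa)$.

By (7), $\|Dg_u\|\le C/\ell_t$ on $|h|\le\ell_t$ for all $u\le t$. The radius at any smaller tolerance $\epsilon'$ is therefore at least $\min(1,\epsilon'/C)\ell_t$. Hence $\chi\le\max(\chi_\epsilon,\kappa)$, which proves the formula.

If $\chi>\kappa$ there are infinitely many records. When $T$ is the last record up to $t$, the number $\frac1t\log(1/\ell_t)$ is a convex combination of $\frac1T\log(1/\ell_T)$ and $\kappa$. This gives the second claim. ∎

**Lemma 3 (Records carry the upper limit).** *Let $\gamma e^{b\kappa}<1$ and let $\omega$ be a gauge of order $b$. Put $x_t=\gamma^t/\omega(\ell_t)$ and $X=\limsup x_t$. Then*
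$$X=\limsup_{\rho\to0}\gamma^{t^*(\rho)}/\omega(\rho).$$
*If $X>0$, then $x_T\to X$ along a sequence of records.*

*Proof.* If $t\ge2$ is not a record, $\omega(\ell_t)\ge e^{-b\kappa}\omega(\ell_{t-1})$, so $x_t\le\gamma e^{b\kappa}x_{t-1}$. With finitely many records this gives $X=0$. Otherwise $x_t$ is at most its value at the preceding record. This proves the last claim.

If $t^*(\rho)=t<\infty$, then $\rho>\rho_t\ge\ell_t$, and so $\gamma^t/\omega(\rho)\le x_t$. Since $t^*(\rho)\to\infty$ as $\rho\to0$, the upper limit in $\rho$ is at most $X$.

Conversely, if $T$ is a record and $\rho>\rho_T$, then $\gamma^{t^*(\rho)}/\omega(\rho)\ge\gamma^T/\omega(\rho)$. The right side tends to $x_T$ as $\rho\downarrow\rho_T$, and $\rho_T\to0$ along the records. ∎

**Lemma 4 (Truncation).** *Let $e^{-m\kappa}<\gamma$, and let $P_T$ be the Taylor polynomial of degree $m-1$ of $\sum_{t\le T}\gamma^tr_t$ at $0$. There is $C$, independent of $s,a,H$, such that for all large $T$,*
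$$|q(h)-P_T(h)|\le C\gamma^T\qquad(|h|\le\ell_T).\tag{9}$$

*Proof.* Let $t_0$ be the time from which (7) holds for all $i\le m$. For $t_0\le t\le T$, the Taylor remainder of $\gamma^tr_t$ is at most
$$C\gamma^t(\ell_T/\ell_t)^m\le C\gamma^T(e^{-m\kappa}/\gamma)^{T-t}.$$
These bounds sum to $C\gamma^T$. The terms with $t<t_0$ leave a remainder $O(\ell_T^m)=o(\gamma^T)$. The terms with $t>T$ contribute at most $\gamma^{T+1}\sup|r|/(1-\gamma)$. ∎

**Lemma 5 (Records produce leaves).** *Suppose $\sup_t|s_t|\le A_0$. Every infinite sequence of records has a subsequence, with a vector $\mathbf e\in H$, $|\mathbf e|\le1$, along which*
$$g_{T+t}(\ell_Tu\,\mathbf e)\to\Gamma_t(u)$$
*locally uniformly in $u$ for each $t\in\mathbb Z$. The limit is a leaf of rate $\kappa$ with the constants $A_i$, and $|\Gamma_0(1)-\Gamma_0(0)|=\epsilon$. For all $\gamma,m$ with $e^{-m\kappa}<\gamma<1$, and all $u,v$,*
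$$|S_{\Gamma,m}(\gamma;u,v)|\le2^m\liminf_T\gamma^{-T}E_m(R\ell_T)\qquad\text{whenever }R\ge|u|+m|v|.\tag{10}$$

*Proof.* **The limit curves.** By (6), choose $\mathbf e_T$ in the unit ball with $|g_T(\ell_T\mathbf e_T)-s_T|=\epsilon$. Pass to a subsequence with $\mathbf e_T\to\mathbf e$.

For $|u|\le e^{\kappa j}$ we have $|\ell_Tu\mathbf e|\le\ell_{T-j}$. By (7), for fixed $i,j$ and large $T$, the $i$-th derivative of $u\mapsto g_{T-j}(\ell_Tu\mathbf e)$ is at most $A_ie^{-i\kappa j}$ there.

Arzelà–Ascoli and a diagonal argument give smooth limits on these intervals. The identity $g_{T+t}=f^{t+j}\circ g_{T-j}$, with $j$ large, extends the convergence to all $t$ and $u$. The limits satisfy (1) and $\Gamma_{t+1}=f\circ\Gamma_t$. Finally,
$$|g_T(\ell_T\mathbf e)-g_T(\ell_T\mathbf e_T)|\le A_1|\mathbf e-\mathbf e_T|\to0,$$
so $|\Gamma_0(1)-\Gamma_0(0)|=\epsilon$.

**The limit of the sums.** Put $q_T(u)=q(\ell_Tu\mathbf e)$. Then
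$$\gamma^{-T}\Delta_v^mq_T(u)=\sum_{t\ge-T}\gamma^t\,\Delta_v^m\big[r_{T+t}(\ell_T\,\cdot\,\mathbf e)\big](u).$$
Every term is at most $2^m\gamma^t\sup|r|$. The term $t=-j$, for $j<T$ and $e^{\kappa j}\ge|u|+m|v|$, is at most $C(e^{-m\kappa}/\gamma)^j$ by (7). The term $t=-T$ is $O(\gamma^{-T}\ell_T^m)=o(1)$.

By dominated convergence the sum tends to $S_{\Gamma,m}(\gamma;u,v)$. Since $\Delta_v^m$ annihilates polynomials of degree less than $m$, we have $|\Delta_v^mq_T(u)|\le2^mE_m(R\ell_T)$. This gives (10). ∎

### A.2 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Since $b<m$, we can choose $\kappa$ with
$$e^{-m\kappa}<\gamma<e^{-b\kappa}.\tag{11}$$
By Lemma 3, the upper limit on both ends of (3) is $X$.

**Upper bound.** For $\ell_{T+1}<\rho\le\ell_T$ and $T$ large, Lemma 4 gives $E_m(\rho)/\omega(\rho)\le C\gamma^{-1}x_{T+1}$.

**A uniform bound on the leaves.** Consider the leaves of rate $\kappa$ with constants $A_i$ and $|\Gamma_0(1)-\Gamma_0(0)|=\epsilon$. By the extraction used in Lemma 5, they form a compact set for locally uniform convergence of each $\Gamma_t$. For fixed $u,v$, the sum (2) is continuous on this set, by dominated convergence.

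No leaf is silent. A finite subcover therefore gives $c>0$ and $R\ge1$ such that each of these leaves has $|S_{\Gamma,m}(\gamma;u,v)|\ge c$ for some $u,v$ with $|u|+m|v|\le R$.

**Lower bound.** Suppose $X>0$, and apply Lemma 5 to records with $x_T\to X$. By (10) and $\omega(R\ell_T)\le R^b\omega(\ell_T)$,
$$\frac{E_m(R\ell_T)}{\omega(R\ell_T)}\ge\frac{c-o(1)}{2^mR^b}\,x_T.$$
The constants $c$ and $R$ do not depend on $s,a,H$ or $\omega$. ∎

*Proof of Corollary 1.* Let $\beta>0$ be a non-integer and let $m>\beta$. We first recall why
$$q-P=O(|h|^\beta)\text{ for some polynomial }P\iff E_m(\rho)=O(\rho^\beta).\tag{12}$$
The forward implication follows by truncating $P$. For the converse, let $P^j$ be a best approximant on the ball of radius $2^{-j}$. By the equivalence of norms on polynomials, the coefficients of degree $i$ of $P^{j+1}-P^j$ are $O(2^{-j(\beta-i)})$. Those of $P^j$ thus converge for $i<\beta$, and their limits define $P$. Summing geometric series gives $P^j-P=O(2^{-j\beta})$ on that ball, which proves (12).

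Now apply Theorem 1 with $b=\beta$ and $\omega(\rho)=\rho^\beta$. By Lemma 2 and (11), $X=\limsup\gamma^t\ell_t^{-\beta}$ is zero if $\gamma e^{\beta\chi}<1$ and infinite if $\gamma e^{\beta\chi}>1$. This gives (4). The inequality $\alpha\ge\log(1/\gamma)/\chi$ used only the upper bound in (3). ∎

### A.3 Proof of Theorem 2

Take $m=2$, $b=1$, $\omega(\rho)=\rho$, and $\kappa$ as in (11). By Lemma 3, condition (i) is equivalent to
$$\gamma^t/\ell_t\to0.\tag{13}$$

*Proof of (a).* If $q$ is differentiable at $0$, then $E_2(\rho)=o(\rho)$, and Theorem 1 gives (i). It remains to show that, under (13), differentiability is equivalent to (ii).

Let $p_T=\sum_{t\le T}\gamma^t\nabla r_t(0)$. Applying (9) at $h$ and at $0$ gives
$$|q(h)-q(0)-\langle p_T,h\rangle|\le C\gamma^T\qquad(|h|\le\ell_T).\tag{14}$$

If $q$ has gradient $p$, maximising over $|h|=\ell_T$ gives $|p_T-p|\le o(1)+C\gamma^T/\ell_T$. Hence $p_T\to p$.

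Conversely, suppose $p_T\to p$. For $\ell_{T+1}<|h|\le\ell_T$, (14) gives
$$\frac{|q(h)-q(0)-\langle p,h\rangle|}{|h|}\le|p_T-p|+\frac{C\gamma^T}{\ell_{T+1}},$$
which tends to zero by (13). ∎

Part (b) needs one more lemma, valid for any $\kappa>0$.

**Lemma 6 (Density points).** *Let $w_t>0$ with $w_{t+1}\le e^{-\kappa}w_t$. Suppose $\|Dg_t(h)\|\le1/w_t$ for all $t$ and all $h$ in a measurable subset of $H$ having $0$ as a density point. Then $\inf_t\ell_t/w_t>0$.*

*Proof.* The ratio $\ell_t/w_t$ can decrease only at a record. If its infimum is zero, it therefore tends to zero along a sequence of records $T$.

The map $G_T(u)=g_T(\ell_Tu)$ then has $\|DG_T\|\le\ell_T/w_T\to0$ outside a subset of the unit ball whose measure tends to zero. By (7), $DG_T$ is $A_2$-Lipschitz, so $DG_T\to0$ uniformly. This contradicts (6). ∎

*Proof of (b).* By (7), $\|\delta_t\|\le A_1/\ell_t$ for large $t$. So (13) implies $\gamma^t\|\delta_t\|\to0$.

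**The converse.** Let $a$ range over a translate of $H$. By Egorov's theorem, the set where $\gamma^t\|\delta_t\|\to0$ is, up to a null set, a countable union of sets on each of which $\gamma^t\|\delta_t\|\le\eta_t$ for a positive sequence $\eta_t\to0$.

Replace $\eta_t$ by $\max_{u\le t}\eta_u(\gamma e^\kappa)^{t-u}$, which still tends to zero. Then $w_t=\gamma^t/\eta_t$ satisfies $w_{t+1}\le e^{-\kappa}w_t$. At each density point of such a set, Lemma 6 gives $\gamma^t/\ell_t\le C\eta_t$, which implies (13).

**The rates.** Now let $\kappa>0$ be any rational number, with its own tolerance. The bound $\|\delta_t\|\le A_1/\ell_t$ and Lemma 2 give $\lambda\le\max(\chi,\kappa)$. Letting $\kappa\to0$ gives $\lambda\le\chi$.

The set $\{\lambda<\kappa\}$ is covered by the sets $\{\sup_te^{-\kappa t}\|\delta_t\|\le n\}$, $n\in\mathbb N$. At their density points, Lemma 6 with $w_t=e^{-\kappa t}/n$ and Lemma 2 give $\chi\le\kappa$. Hence $\chi=\max(\lambda,0)$ almost everywhere. ∎

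## B Proofs of Section 4

### B.1 Proof of Theorem 3

We show that silence imposes infinitely many linear conditions on the reward, while actors, discounts and leaves together have only finite dimension.

**Countably many families.** Fix integers $m,B\ge1$ and rationals $\kappa>0$, $\gamma_-$, $\gamma_+$ with $e^{-m\kappa}<\gamma_-<\gamma_+<1$. Put
$$\vartheta=\max(\gamma_+,e^{-m\kappa}/\gamma_-)<1.$$
Write $f_\theta$ and $\bar r_\theta$ for the loop and the reward of the actor $\mu_\theta$. Let $L\ge1$ be a Lipschitz constant of $(\theta,x)\mapsto(\theta,f_\theta(x))$ for $|\theta|\le B$. Choose $n\ge m$ with $L^2e^{-n\kappa}/\gamma_-<\vartheta$, and fix an integer $A$.

Let $\mathcal D$ be the set of triples $\xi=(\theta,\gamma,\Gamma)$ with $|\theta|\le B$, $\gamma\in[\gamma_-,\gamma_+]$, and $\Gamma$ a leaf of $f_\theta$ of rate $\kappa$ with $A_0,\dots,A_n\le A$. A leaf of one rate is also a leaf of every smaller rate. So every silent leaf, with its actor, its discount and its order $m$, belongs to one of these countably many families.

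For $\xi\in\mathcal D$, let $S_\xi r$ be the function (2) on $\triangle=\{(u,v):|u|+m|v|\le1\}$. The maps $r\mapsto S_\xi r$ are linear and uniformly bounded from the $C^m$ norm to the supremum norm. We give $\mathcal S=\{S_\xi:\xi\in\mathcal D\}$ the corresponding operator norm.

**The family $\mathcal S$ has finite box dimension.** Truncating (2) to $|t|\le J$ changes $S_\xi$ by at most $C\vartheta^J$. Put $\eta=e^{-n\kappa J}$.

Suppose two triples agree within $\eta$ in $\theta$, in $\gamma$, and in the Taylor coefficients of order less than $n$ of $\Gamma_{-J}$ at $0$. By (1) and Taylor's formula, their curves $\Gamma_{-J}$ differ by at most $C\eta$ on $[-1,1]$. Their curves $\Gamma_t$, for $|t|\le J$, then differ by at most $CL^{2J}\eta$ there. The truncated operators thus differ by at most
$$CJ^2\gamma_-^{-J}L^{2J}\eta\le C\vartheta^J.$$

The listed quantities range over a bounded subset of $\mathbb R^{d_\theta+1+nd}$, which can be covered by $C\eta^{-(d_\theta+1+nd)}$ sets of diameter $\eta$. It follows that $\mathcal S$ is covered by $C\tau^{-D_0}$ sets of diameter $\tau$, for all small $\tau$, where
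$$D_0=(d_\theta+1+nd)\,n\kappa/\log(1/\vartheta).$$

**Each $S_\xi$ has infinite rank.** Fix $\xi$ and $N\ge1$. Choose a compact interval $I\subset(0,1)$ on which one coordinate of $\Gamma_0$ has non-vanishing derivative. Almost every $u\in I$ has the following two properties.

1. For all large $j$, the distance from $\Gamma_0(u)$ to $\Gamma_{-j}([-1,1])$ is at least $j^{-2}$. Indeed, the set of $u\in I$ with $|\Gamma_0(u)-\Gamma_{-j}(0)|<2j^{-2}$ has measure $O(j^{-2})$, so Borel–Cantelli applies, and $\Gamma_{-j}([-1,1])$ has diameter $O(e^{-\kappa j})$.
2. The set $\mathcal N_u=\{w\in[-1,1]:\Gamma_t(w)=\Gamma_0(u)\text{ for some }t\}$ is null. Indeed, each $\Gamma_t$ has at most countably many level sets of positive measure, and $\Gamma_0$ is injective on $I$.

By Fubini's theorem, choose $u_1,\dots,u_N\in I$ with both properties and with $u_l\notin\mathcal N_{u_{l'}}$ for $l\ne l'$. Then choose $v>0$ with every $(u_l,v)\in\triangle$ and with $u_l+iv\notin\mathcal N_{u_{l'}}$ for all $l,l'$ and $1\le i\le m$. Let $j_0$ be such that property 1 holds for every $u_l$ when $j>j_0$.

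Let $\phi$ be a smooth function supported in the open unit ball of $\mathbb R^d$, with $0\le\phi\le1$ and $\phi(0)=1$. Consider the rewards
$$\phi_{l,\sigma}(x)=\phi\big((x-\Gamma_0(u_l))/\sigma\big),$$
which do not depend on the action.

In $S_\xi\phi_{l,\sigma}$, a term $t=-j<-j_0$ vanishes unless $j>\sigma^{-1/2}$. These terms add up to at most $C\sigma^{-m}\vartheta^{\sigma^{-1/2}}$, which tends to zero with $\sigma$. The terms $t\ge-j_0$ converge by dominated convergence, because $\phi_{l,\sigma}$ tends pointwise to the indicator of the point $\Gamma_0(u_l)$.

The matrix $\big((S_\xi\phi_{l',\sigma})(u_l,v)\big)_{l,l'}$ therefore tends to a diagonal matrix with entries
$$(-1)^m\sum_{t\ge-j_0}\gamma^t\,\mathbf 1\{\Gamma_t(u_l)=\Gamma_0(u_l)\}.$$
Each entry has modulus at least one, by the term $t=0$. So $S_\xi$ has rank at least $N$.

**Removing the degenerate rewards.** Take $N>D_0$. Each element of $\mathcal S$ is injective on some $N$-dimensional space $Y\subset\mathcal R$. It thus has a neighbourhood $\mathcal O$ in $\mathcal S$ such that $\|Sy\|\ge c|y|$ for all $S\in\mathcal O$ and $y\in Y$. Since $\mathcal S$ is separable, countably many such neighbourhoods cover it. For each of them put
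$$\mathcal Z=\Big\{r\in\mathcal R:\inf_{S\in\mathcal O}\|Sr\|=0\Big\}.$$
This set is closed, because the operators are uniformly bounded.

Fix $r\in\mathcal R$ and a bounded subset $Y_0$ of $Y$. Choose $C\tau^{-D_0}$ elements $S_i\in\mathcal O$ such that every element of $\mathcal O$ lies within $\tau$ of one of them. If $y\in Y_0$ and $r+y\in\mathcal Z$, then $\|S_i(r+y)\|\le C\tau$ for some $i$. For each $i$, the vectors $y$ satisfying this inequality form a set of diameter at most $2C\tau/c$.

Hence $\{y\in Y_0:r+y\in\mathcal Z\}$ has outer measure at most $C\tau^{N-D_0}$, which tends to zero with $\tau$. So $\mathcal Z$ is shy and has empty interior.

Every reward with a silent leaf, for any actor and any discount, lies in one of these countably many sets. The complement of their union is prevalent, and it is a dense $G_\delta$ by Baire's theorem. ∎

### B.2 Proof of Theorem 4

The inequality $\alpha\ge\log(1/\gamma)/\chi$ holds for every reward, by Appendix A.2. This settles the case $\chi=0$.

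**One pair.** Let $\chi>0$ and fix $0<\kappa<\chi$. By Lemma 2 there are records with $\frac1T\log(1/\ell_T)\to\chi$. Lemma 5 gives a leaf $\Gamma$ along a subsequence. Neither choice depends on $\gamma$.

Given $[\gamma_-,\gamma_+]\subset(0,1)$, choose $m$ with $e^{-m\kappa}<\gamma_-$. By observability, some $\bar r\circ\Gamma_t$ is non-constant. It is bounded on $\mathbb R$, so it is not a polynomial, and its $m$-th derivative is not identically zero. Hence $\Delta_v^m(\bar r\circ\Gamma_t)(u)\ne0$ for some $u,v$.

The Laurent series $\zeta\mapsto S_{\Gamma,m}(\zeta;u,v)$ converges on $e^{-m\kappa}<|\zeta|<1$ and has a non-zero coefficient. It therefore has finitely many zeros in $[\gamma_-,\gamma_+]$. At any other $\gamma$ of that interval, (10) gives
$$E_m(R\ell_T)\ge c\gamma^T=\ell_T^{\,\log(1/\gamma)/\chi+o(1)}.$$
Since $\log(1/\gamma)/\chi<m$, (12) yields $\alpha\le\log(1/\gamma)/\chi$.

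**A measure on pairs.** The functions $\rho_t$ and $E_m(\rho)$ are Borel in $(s,a)$. So the set $B_\gamma$ on which (4) fails is Borel.

Suppose uncountably many $B_\gamma$ have positive measure. Then infinitely many of them, with $\gamma$ in one compact interval, have measure at least a common positive number. Some pair lies in infinitely many of those sets, which contradicts the first part. ∎

## C Proofs of Section 5

### C.1 Proof of Theorem 5

Let $\lambda_2$ be the second Lyapunov exponent. Fix $\eta>0$ so small that $\kappa=\lambda_1-\eta$ exceeds $\max(\lambda_2,\eta)$. In case (a) put $m=1$, and in case (b) put $m=2$. In these two cases take $\eta$ small enough that also
$$\gamma e^{m(\kappa-\eta)}>1.\tag{15}$$

We use three published results.

*Tempered estimates* [29]. There is a measurable $K\ge1$ with $K(f^{\pm1}z)\le e^\eta K(z)$ such that, for $\nu$-almost every $z$ and all $j\ge0$,
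$$\|Df^j(z)\|\le K(z)M_j(z),\qquad M_j(f^{-j}z)\ge e^{\kappa j}/K(z).\tag{16}$$
These follow from the usual Oseledets–Pesin bounds on the top line, on its invariant complement, and on the angle between them. Almost surely, $\frac1t\log K(f^tz)\to0$ and $\frac1t\log M_t(z)\to\lambda_1$.

*Strong unstable curves* [26]. For $\nu$-almost every $p$ there is $\varrho_p>0$ such that the points $y\in\Omega$ with $|f^{-j}y-f^{-j}p|\le\varrho_pe^{-\kappa j}$ for all $j\ge0$ lie on an embedded $C^1$ arc through $p$, tangent to the top line. Its germ at $p$ is the strong unstable curve, and does not depend on the admissible $\kappa$.

*Recurrence* [30]. If $\varphi$ is integrable with zero mean and $\nu(\Pi)>0$, then almost every $z\in\Pi$ has infinitely many $T$ with $f^Tz\in\Pi$ and $|\sum_{t<T}\varphi(f^tz)|\le1$.

**The set $Z$.** In cases (a) and (b), choose a compact set $\Pi$ of positive measure on which $K\le K_*$, the strong unstable curves exist, and the property in (ND$_\nu$) holds.

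Let $Z$ be an invariant Borel set of full measure on which the tempered estimates hold and, in cases (a) and (b), whose orbits visit $\Pi$ infinitely often. In case (b), apply the recurrence theorem to $\varphi=\log(\gamma M_1)$ from the first visit. We may then also require that $\gamma^TM_T(z)$ is bounded below along an infinite sequence of visits.

**Shifting time.** Choose $\sigma>0$ such that the closed $\sigma$-neighbourhood of $\Omega$ lies in $U$. Parametrise $H$ by $\mathbb R$. For a large $t_0$ put
$$c=g_{t_0},\quad x_t=s_{t_0+t},\quad z_t=f^{t_0+t-1}z,\quad K_t=K(z_t),\quad M_t=M_t(z_0).$$
The distance $|x_t-z_t|$ decays exponentially and $K_t$ grows subexponentially. We can therefore choose $t_0$ with
$$\sum_{t\ge0}K_{t+1}|x_t-z_t|\le\sigma/2.$$
The function $q-\gamma^{t_0}V\circ c$ is $C^k$, so it is enough to study $V\circ c$. Condition (5) becomes $\liminf|Df^t(x_0)c'(0)|/M_t>0$.

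**Products of Jacobians.** Let $y_i=f^iy$, and suppose $\sum_{i<t}K_{i+1}|y_i-z_i|\le\sigma$. We claim that
$$\|Df^{t-u}(y_u)\|\le C_1K_uM_t/M_u\qquad(u\le t).\tag{17}$$
Divide the Jacobians at step $i$ by $M_{i+1}/M_i$, which is bounded away from zero. By (16), the normalised products along $(z_i)$ that start at time $u$ have norm at most $K_u$. The normalised Jacobians at $y_i$ and $z_i$ differ by at most $C_0|y_i-z_i|$.

Variation of constants shows that the normalised norms $n_t$ along $(y_i)$ satisfy
$$n_t\le K_u+C_0\sum_{u\le i<t}K_{i+1}|y_i-z_i|\,n_i.$$
Gronwall's inequality gives (17), with $C_1=e^{C_0\sigma}$.

**A ball on which the estimates hold.** By (16), $M_{T-j}\le K_Te^{-\kappa j}M_T$, and also $K_{T-j+1}\le e^{\eta(j+1)}K_T$. Hence
$$\sum_{i\le T}K_{i+1}M_i\le C_2K_T^2M_T.\tag{18}$$
Put $c_0=\sigma/(2C_1C_2K_0)$ and $\tau_T=c_0/(K_T^2M_T)$.

Suppose $\|Df^i\|\le C_1K_0M_i$ on the ball $B(x_0,\tau_T)$ for all $i<t$, where $t\le T+1$. Then (18) gives $\sum_{i<t}K_{i+1}|y_i-x_i|\le\sigma/2$ for $y$ in that ball. So (17) applies and gives the same bound for $i=t$. By induction, on $B(x_0,\tau_T)$ and for $t\le T$,
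$$|f^ty-z_t|\le\sigma,\qquad\|Df^t\|\le CM_t,\qquad\|D^2f^t\|\le CK_t^2M_t^2.\tag{19}$$
The last bound follows from (17), (18) and
$$D^2f^t(y)=\sum_{i<t}Df^{t-i-1}(y_{i+1})\,D^2f(y_i)\big[Df^i(y),Df^i(y)\big].$$

**The upper bound and case (c).** Let $C'>0$ be a Lipschitz constant of $c$ near $0$, and let $T$ be the largest integer with $\tau_T\ge C'|h|$. Then $T\sim\log(1/|h|)/\lambda_1$, and (19) gives
$$|V(c(h))-V(x_0)|\le C|h|\sum_{t<T}\gamma^tM_t+C\gamma^T.$$
If $\gamma e^{\lambda_1}>1$, the right side is $|h|^{\alpha_1+o(1)}$. This is the first half of (a).

If $\gamma e^{\lambda_1}<1$, the terms with $t\ge T$ contribute $O(\gamma^T)=o(|h|)$. The difference quotients of the earlier terms converge and are dominated by the summable sequence $C\gamma^tM_t$. This proves (c).

**Rescaling at the visits.** Take the visits $T$ with $z_T\in\Pi$, restricted in case (b) to those with $\gamma^TM_T$ bounded below. On the ball $|w|\le c_0/K_*^2$ put
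$$\Psi_{T,j}(w)=f^{T-j}(x_0+w/M_T)\qquad(0\le j\le T).$$
By (16) and (19),
$$\|D\Psi_{T,j}\|\le Ce^{-\kappa j},\qquad\|D^2\Psi_{T,j}\|\le Ce^{-2(\kappa-\eta)j}.$$
Along a subsequence these maps converge in $C^1$ for every $j$, and $z_T\to p\in\Pi$. Moreover $M_T(c(u/M_T)-x_0)\to uc'(0)$ in $C^1$. So on a fixed interval $|u|\le u_0$ the curves
$$\Gamma_{T,j}(u)=f^{T-j}\big(c(u/M_T)\big)$$
converge in $C^1$ to curves $\Gamma_{-j}$.

The limits lie in $U$ and satisfy $f\circ\Gamma_{-j-1}=\Gamma_{-j}$, so they lie in $\Omega$. Also $\Gamma_0(0)=p$, $\Gamma_0'(0)\ne0$ by (5), and
$$|f^{-j}\Gamma_0(u)-f^{-j}p|\le C|u|e^{-\kappa j}.$$
Thus $\Gamma_0$, near $0$, is a regular parametrisation of a neighbourhood of $p$ in its strong unstable curve.

**The contradiction.** Suppose the remaining conclusion fails. In case (a) this gives $V(c(h))-V(x_0)=O(|h|^\beta)$ for some $\beta\in(\alpha_1,1]$, and then $\gamma^{-T}M_T^{-\beta}\to0$. In case (b), $V\circ c$ is differentiable at $0$, and $\gamma^{-T}M_T^{-1}$ is bounded.

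In both cases, the left side of the Bellman identity
$$\gamma^{-T}V\big(c(u/M_T)\big)=V(\Gamma_{T,0}(u))+\sum_{j=1}^T\gamma^{-j}\,\bar r(\Gamma_{T,j}(u))\tag{20}$$
is within $o(1)$ of a polynomial of degree less than $m$, uniformly on $|u|\le u_0$.

The $m$-th derivative of $\bar r\circ\Gamma_{T,j}$ is at most $Ce^{-m(\kappa-\eta)j}$. For $m=2$, the term containing $c''$ is at most $CM_{T-j}/M_T^2\le C(M_{T-j}/M_T)^2$, because $\inf_tM_t>0$, so it obeys the same bound.

Let $\operatorname{Rem}\phi$ denote $\phi$ minus its Taylor polynomial of degree $m-1$ at $0$. Then $\operatorname{Rem}(\bar r\circ\Gamma_{T,j})$ has $C^1$ norm at most $Ce^{-m(\kappa-\eta)j}$. Subtract these Taylor polynomials in (20) and pass to the limit, using (15) and the continuity of $V$. We find that
$$V\circ\Gamma_0+\sum_{j\ge1}\gamma^{-j}\operatorname{Rem}(\bar r\circ\Gamma_{-j})$$
is a polynomial of degree less than $m$. The series converges in $C^1$, so $V\circ\Gamma_0$ is $C^1$. This contradicts $p\in\Pi$. ∎

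### C.2 Proof of Corollary 2

We use the following facts from the setting of [1].

- The SRB measure $\nu$ is ergodic and has full support on $\Omega$, and the strong leaves vary continuously [1, Theorem 7].
- Domination makes $\lambda_1$ simple, with $M_t=\Lambda_{uu}^{(t)}$.
- By the distortion bound [1, Eq. 78], the strong leaves contract backwards at the rate $1/M_j$. They therefore agree locally with the curves of Appendix C.1.
- For any invariant Borel set of full $\nu$-measure, almost every state of the basin has its next state on the stable leaf of a point of that set [1, Lemma 7].

With condition (A) of [1], these give the hypotheses of Theorem 5 on the trajectory, at the actor's action, for almost every state of the basin. It remains to derive (ND$_\nu$) from the hypotheses of [1, Theorem 3].

Let $\operatorname{osc}_\sigma(x)$ be the supremum of $|V(y)-V(x)|$ over the strong arc of radius $\sigma$ about $x$. Condition (ND) of [1] says that $\operatorname{osc}_\sigma(x)/\sigma$ is unbounded as $x$ ranges over $\Omega$ and $\sigma\to0$.

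For $\nu$-almost every $p$, every tail of the forward orbit of $p$ is dense in $\Omega$. Suppose $V$ is $C^1$ near such a point $p$ along its strong leaf, and so Lipschitz there with some constant $L_p$. Let $\sigma\le1$, and let $y$ lie on the strong arc of radius $\sigma$ about $f^np$. The Bellman equation gives
$$V(y)=\gamma^{-n}V(f^{-n}y)-\sum_{j=1}^n\gamma^{-j}\,\bar r(f^{-j}y).$$
By condition (E), $f^{-j}$ contracts strong arcs by $\Lambda_{\min}^{-j}$. Subtracting the same identity at $f^np$ gives, for all large $n$,
$$\operatorname{osc}_\sigma(f^np)\le\sigma\Big[L_p(\gamma\Lambda_{\min})^{-n}+\sup\|\nabla\bar r\|\sum_{j\ge1}(\gamma\Lambda_{\min})^{-j}\Big]\le C\sigma,$$
since $\gamma\Lambda_{\min}>1$.

The function $\operatorname{osc}_\sigma$ is lower semicontinuous, by the continuity of $V$ and of the leaves. The bound therefore extends from the dense orbit to all of $\Omega$, contradicting (ND). So (ND$_\nu$) holds. Finally $\gamma e^{\lambda_1}\ge\gamma\Lambda_{\min}>1$, and Theorem 5(a) applies. ∎
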